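\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Short Proofs of the Bounds for\\ Privacy-Constrained Remote Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder describes its data to a decoder that wants a public feature of the data. An eavesdropper reads the description and should learn little about a secret feature. Both receivers have side information. Kittichokechai and Caire gave inner and outer bounds on the resulting rate-distortion-leakage region, for memoryless sources on finite alphabets and a finite-valued distortion measure. We give short, self-contained proofs of both bounds in that setting. The inner bound, with deterministic fixed-length codes, follows from one elementary sampling lemma and two uses of Fano's inequality. The proof needs no typical sets and no case analysis. The outer bound follows from the chain rule and data processing. It is stated with a closure, which can be dropped when the reconstruction alphabet is finite.
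\end{abstract}

\section{Introduction}
Data released for one purpose can be mined for another. A description that lets its recipient estimate a useful feature of the data may also expose a sensitive one, particularly to an observer who holds related records. One would like to know how short the description can be, how accurate the estimate, and how small the exposure, all at once.

Kittichokechai and Caire \cite{KC16} posed this question as a remote source coding problem for memoryless sources on finite alphabets. Their main result is an inner bound on the rate-distortion-leakage region, accompanied by an outer bound that meets it in several cases. They prove the inner bound with the binned superposition code of Villard and Piantanida \cite{VP13}. The analysis uses the covering and packing lemmas twice each, and it needs the codewords to be jointly typical with sequences that the encoder never sees. The leakage is then controlled by four upper bounds on $n$-letter conditional entropies, each obtained by counting typical sequences, and by a lower bound derived from two of them.

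We prove the same inner bound, for every finite-alphabet source law and finite-valued distortion measure, without any of these steps. If $W$ is the description, $S^n$ the secret and $Z^n$ the eavesdropper's side information, then the leakage caused by $W$ is
\[
H(W|Z^n)-H(W|S^n,Z^n).
\]
We draw the auxiliary sequences with exactly the desired i.i.d.\ law, by a rule that works for every side information at once. The lemma that makes the decoder succeed therefore applies to the eavesdropper as well. It says how many hash bits she would need in order to decode the first layer, and this bounds the first entropy from above. For the second entropy we reveal the decoder's side information. Then $W$ determines the second layer with high probability, and a short converse argument gives the lower bound. Thus the leakage analysis needs no probabilistic estimate of its own. Apart from elementary probability and information identities, we use only the weak law of large numbers and Fano's inequality. We also shorten the proof of the outer bound, whose statement needs a closure for general reconstruction alphabets but not for finite ones.

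The closest later work that we know is that of G\"unl\"u et al.\ \cite{GBS21,GSBP22}, who assume that the data and the side information are conditionally independent given the secret. They also split the leakage into two entropies and treat the second by Fano's inequality. Their proofs rest on the output statistics of random binning \cite{YAG14}, and the first entropy is bounded by going through six decodability cases. Yachongka and Chou \cite{YC26} use random binning for general source laws, with leakage measured at the decoder itself.

The sampling lemma is known in substance, and we include its short proof. The sampling rule is the exponential race, the discrete form of the Poisson functional representation of Li and El~Gamal \cite[Remark~1]{LE18}. Li and Anantharam \cite{LA21} applied that representation to Wyner--Ziv coding and to list decoding, and observed that the encoder does not depend on the side information. Identifying a sample within a list by hashing is the method of Braverman and Rao \cite{BR11}. Applying Fano's inequality to a fictitious decoder is a familiar device from the wiretap channel \cite{W75}. Our contribution is to combine these tools into a leakage analysis that replaces the entropy estimates of \cite{KC16}.

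\textit{Notation}: We write $X_i^j=(X_i,\dots,X_j)$ and $X^n=X_1^n$, and $X^{n\setminus i}$ is $X^n$ with its $i$th letter deleted. Also $[1:M]=\{1,\dots,M\}$ and $t^+=\max\{t,0\}$. Markov chains are written $A-B-C$, logarithms are binary, and a bar over a set denotes closure. The secret, called $Y_s$ in \cite{KC16}, is called $S$ here.

\section{Secure Remote Source Coding}

\subsection{Problem Formulation}
The tuples $(X_i,Y_{p,i},S_i,Y_i,Z_i)$, $i\in[1:n]$, are i.i.d.\ with an arbitrary law $P_{X,Y_p,S,Y,Z}$ on finite alphabets. The encoder sees only the data $X^n$ and publishes a description $W$. The decoder estimates the public feature $Y_p^n$ from $(W,Y^n)$. The eavesdropper sees $(W,Z^n)$ and is interested in $S^n$.

Fix a reconstruction set $\hat{\mathcal Y}_p$, possibly infinite, and a function $d:\mathcal Y_p\times\hat{\mathcal Y}_p\to[0,\infty)$. For sequences, $d^{(n)}$ is the average of $d$ over the $n$ positions.

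\begin{definition}
A code of length $n$ is a pair of deterministic maps $f^{(n)}:\mathcal X^n\to\mathcal W$ and $g^{(n)}:\mathcal W\times\mathcal Y^n\to\hat{\mathcal Y}_p^n$, where $\mathcal W$ is finite. We put $W=f^{(n)}(X^n)$ and $\hat Y_p^n=g^{(n)}(W,Y^n)$.\hfill$\lozenge$
\end{definition}

\begin{definition}
Call $(R,D,L)\in\mathbb R_+^3$ \emph{achievable} if, for each $\delta>0$ and every large enough $n$, some code of length $n$ has
\begin{align}
\tfrac1n\log|\mathcal W|&\le R+\delta,\label{eq:defR}\\
\E[d^{(n)}(Y_p^n,\hat Y_p^n)]&\le D+\delta,\label{eq:defD}\\
\tfrac1n I(S^n;W,Z^n)&\le L+\delta.\label{eq:defL}
\end{align}
The achievable tuples and their limits form the \emph{rate-distortion-leakage region} $\mathcal R$.\hfill$\lozenge$
\end{definition}

\subsection{Results}
Call $(U,V,g)$ \emph{admissible} if $U$ and $V$ have finite alphabets, the joint law is $P_{X,Y_p,S,Y,Z}P_{V|X}P_{U|V}$, and $g$ maps $\mathcal V\times\mathcal Y$ to $\hat{\mathcal Y}_p$. For such a triple, put
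\begin{align}
\Lambda={}&I(S;V,Y)+I(Z;X,S|U)-I(Y;X,S|U)\nonumber\\
&-I(X;Z|V,S,Y)+I(X;Y|S,Z).\label{eq:Lambda}
\end{align}

\begin{theorem}[Inner bound {\cite[Theorem 1]{KC16}}]\label{thm:inner}
Let $\mathcal R_{in}$ consist of the tuples $(R,D,L)\in\mathbb R_+^3$ such that, for some admissible $(U,V,g)$,
\begin{align}
R&\ge I(X;V|Y),\label{eq:R}\\
D&\ge\E[d(Y_p,g(V,Y))],\label{eq:D}\\
L&\ge\Lambda.\label{eq:L}
\end{align}
Every tuple in $\mathcal R_{in}$ is achievable. Moreover, $\mathcal R_{in}$ is unchanged if we require
\begin{equation}\label{eq:card}
|\mathcal U|\le|\mathcal X|+2,\qquad|\mathcal V|\le|\mathcal X|(|\mathcal X|+2)+2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:inner}.
\end{IEEEproof}

The statement in \cite{KC16} allows the larger sizes $|\mathcal X|+3$ and $(|\mathcal X|+3)(|\mathcal X|+2)$, so it describes the same set. Our proofs use two other ways of writing $\Lambda$.

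\begin{lemma}\label{lem:forms}
For every admissible triple,
\begin{align}
\Lambda&=I(S;Z)+I(V;S,Z|Y)+I(U;Y)-I(U;Z)\label{eq:form1}\\
&=I(S;Z)+I(X;U|Z)+I(X;V|U,Y)\nonumber\\
&\qquad-I(X;V|Y,S,Z).\label{eq:form2}
\end{align}
\end{lemma}
\begin{IEEEproof}
The chain rule and $U-V-X-(S,Y,Z)$ give
\begin{align*}
I(S;V,Y)&=I(S;Y)+I(V;S|Y),\\
I(Z;X,S|U)&=I(S;Z)+I(X;Z|S)-I(U;Z),\\
I(Y;X,S|U)&=I(S;Y)+I(X;Y|S)-I(U;Y),\\
I(X;Z|V,S,Y)&=I(X;Z|S,Y)-I(V;Z|S,Y).
\end{align*}
Insert these in \eqref{eq:Lambda}. The four terms containing $X$ are the two expansions of $I(X;Y,Z|S)$, with opposite signs. They cancel and leave \eqref{eq:form1}. The same Markov chain gives
\begin{align}
I(X;U|Y)+I(X;V|U,Y)&=I(X;V|Y),\label{eq:sumrate}\\
I(X;U|Z)-I(X;U|Y)&=I(U;Y)-I(U;Z),\nonumber\\
I(X;V|Y)-I(X;V|Y,S,Z)&=I(V;S,Z|Y).\nonumber
\end{align}
Adding these three equations shows that \eqref{eq:form2} equals \eqref{eq:form1}.
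\end{IEEEproof}

\begin{remark}
The proof of Theorem~\ref{thm:inner} follows \eqref{eq:form2} term by term. The eavesdropper starts with $I(S;Z)$. The first layer tells her at most $I(X;U|Z)$ new bits per letter, and the second is charged at its full rate $I(X;V|U,Y)$, as in \cite{VP13}. At least $I(X;V|Y,S,Z)$ of these bits would stay unpredictable even if she knew the secret, so they are not leakage. This last term also appears in \cite[Remark~1]{KC16}.\hfill$\lozenge$
\end{remark}

\begin{theorem}[Outer bound {\cite[Theorem 2]{KC16}}]\label{thm:outer}
Let $\mathcal R_{out}$ consist of the tuples in $\mathbb R_+^3$ that obey \eqref{eq:R}, \eqref{eq:D} and
\begin{equation}\label{eq:Lout}
L\ge\Lambda-I(X;Y|S,Z)+I(X;Y|T,S,Z)
\end{equation}
for some finite-alphabet law $P_{X,Y_p,S,Y,Z}P_{T,V|X}P_{U|V}$ and some $g$. Then $\mathcal R\subseteq\overline{\mathcal R_{out}}$. If $\hat{\mathcal Y}_p$ is finite, or more generally compact with $d$ continuous, then $\mathcal R\subseteq\mathcal R_{out}$.
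\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:outer}.
\end{IEEEproof}

\begin{remark}\label{rem:T}
The variable $T$ occurs only in the last term of \eqref{eq:Lout}. That term is nonnegative and vanishes for $T=X$, so one may always take $T=X$. The two bounds then differ only by the constant $I(X;Y|S,Z)$ in the leakage constraint.\hfill$\lozenge$
\end{remark}

\begin{remark}
No closure is written in \cite{KC16}, but one is needed if the reconstruction set is arbitrary. For $\hat{\mathcal Y}_p=\mathbb R$ and $d(y,\hat y)=e^{-\hat y}$, the value $D=0$ is achievable although no $g$ satisfies \eqref{eq:D} with it.\hfill$\lozenge$
\end{remark}

\begin{corollary}[{\cite[Corollaries 1 and 2]{KC16}}]
If $I(X;Y|S,Z)=0$ or $I(X;S,Z|Y)=0$, then $\mathcal R=\overline{\mathcal R_{in}}$. In the second case \eqref{eq:L} may be replaced by $L\ge I(S;Z)$.
\end{corollary}
\begin{IEEEproof}
The first case follows from the two theorems and Remark~\ref{rem:T}. In the second, $I(V;S,Z|Y)=0$, so a constant $U$ gives $\Lambda=I(S;Z)$ by \eqref{eq:form1}. No code leaks less than this, and Theorem~\ref{thm:outer} supplies \eqref{eq:R} and \eqref{eq:D} up to closure.
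\end{IEEEproof}

\appendices
\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}
Let $P_{A|X}$ be a channel between finite alphabets, and write $p(a|x^n)=\prod_iP_{A|X}(a_i|x_i)$ for $a\in\mathcal A^n$. A \emph{race} for this channel gives each $a\in\mathcal A^n$ an independent exponential \emph{clock} $\xi_a$ of mean one. On input $x^n$, its \emph{winner} is the sequence $a$ that minimizes
\[
\xi_a/p(a|x^n).
\]
Here $\xi_a/0=\infty$, and ties for the minimum, which have probability zero, are broken in a fixed order. A \emph{hash of rate $r$} is a uniformly random function $h:\mathcal A^n\to[1:\lceil2^{nr}\rceil]$.

\begin{lemma}[cf.\ \cite{LE18,LA21,BR11}]\label{lem:race}
(i) On each fixed input $x^n$, the winner has law $p(\cdot|x^n)$.

(ii) Let $(X_i,B_i)$ be i.i.d.\ with law $P_{X,B}$ on finite alphabets, and let $A^n$ be the winner on input $X^n$. Let $h$ be a hash of rate $r>I(X;A|B)$, where the mutual information is computed under $P_{X,B}P_{A|X}$. Suppose that $(X^n,B^n)$, the clocks and $h$ are mutually independent. Then an observer who knows the clocks and $h$ can recover $A^n$ from $(h(A^n),B^n)$ with error probability tending to zero as $n\to\infty$.
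\end{lemma}
\begin{IEEEproof}
(i) The ratios $\xi_a/p(a|x^n)$ are independent exponential variables whose rates $p(a|x^n)$ sum to one. Their minimum $\tau$ is therefore exponential of mean one. A sequence with $p(a|x^n)=\theta$ wins with probability $\int_0^\infty\theta e^{-\theta t}e^{-(1-\theta)t}\,dt=\theta$.

(ii) Fix $\rho$ with $I(X;A|B)<\rho<r$, and put $q(a|b^n)=\prod_iP_{A|B}(a_i|b_i)$. The observer forms the list
\[
\mathcal L=\{a\in\mathcal A^n:\ \xi_a\le2^{n\rho}q(a|B^n)\}
\]
and outputs its first member with hash value $h(A^n)$, or a default sequence if there is none.

The winner's clock equals $\tau\,p(A^n|X^n)$. So $A^n\in\mathcal L$ if and only if
\[
\frac{\log\tau}{n}+\frac1n\sum_{i=1}^n\log\frac{P_{A|X}(A_i|X_i)}{P_{A|B}(A_i|B_i)}\le\rho.
\]
By (i), the triples $(X_i,B_i,A_i)$ are i.i.d.\ with law $P_{X,B}P_{A|X}$. The law of $\tau$ does not depend on $n$. Hence the left side tends in probability to $H(A|B)-H(A|X)=I(X;A|B)<\rho$, and $\Pr(A^n\in\mathcal L)\to1$.

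Since $\Pr(\xi_a\le t)\le t$ and $B^n$ is independent of the clocks, $\E|\mathcal L|\le2^{n\rho}$. Since $h$ is independent of $(A^n,\mathcal L)$, the probability that a member of $\mathcal L$ other than $A^n$ has hash value $h(A^n)$ is at most $2^{-nr}\E|\mathcal L|\to0$.
\end{IEEEproof}

The winner depends on neither $B$ nor $h$. Part (ii) can therefore be applied to the same race with different side informations.

Now fix an admissible triple satisfying \eqref{eq:R}--\eqref{eq:L}. Given $\delta>0$, let $\epsilon=\delta/3$.

\emph{Code generation}: Take a race for $P_{U|X}$ and a race for $P_{V|X,U}$. Take hashes $h_0,h_1$ on $\mathcal U^n$ and $h_2$ on $\mathcal V^n$, of rates
\begin{gather*}
r_0=I(X;U|Z)+\epsilon,\qquad r_1=I(X;U|Y)+\epsilon,\\
r_2=I(X;V|U,Y)+\epsilon.
\end{gather*}
These five objects are independent of one another and of the source. Denote them collectively by $C$. The hash $h_0$ is used only in the analysis.

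\emph{Encoding}: Let $U^n$ win the first race on input $X^n$, and let $V^n$ win the second on input $(X^n,U^n)$. Send
\[
W=(h_1(U^n),h_2(V^n)).
\]
By \eqref{eq:sumrate}, the rate is at most $R+2\epsilon+2/n$, so \eqref{eq:defR} holds for large $n$. By Lemma~\ref{lem:race}(i), applied to each race in turn, the source sequences and $(U^n,V^n)$ are, on average over $C$, \emph{exactly} i.i.d.\ with the chosen single-letter law.

\emph{Decoding}: By Lemma~\ref{lem:race}(ii) with $B=Y$, the decoder recovers $U^n$ from $(h_1(U^n),Y^n)$. Apply the lemma to the second race with input $(X,U)$ and side information $(U,Y)$. These sequences are i.i.d.\ and independent of that race and of $h_2$, and $I(X,U;V|U,Y)=I(X;V|U,Y)<r_2$. So $V^n$ can be recovered from $(h_2(V^n),U^n,Y^n)$. Using its estimate in place of $U^n$, the decoder obtains a function $\hat V^n$ of $(W,Y^n,C)$. By the union bound,
\begin{equation}\label{eq:decode}
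\Pr(\hat V^n\ne V^n)\to0.
\end{equation}
It outputs $\hat Y_{p,i}=g(\hat V_i,Y_i)$. The distortion $\Delta_n=d^{(n)}(Y_p^n,\hat Y_p^n)$ is bounded uniformly in $n$, because $g$ takes finitely many values. By \eqref{eq:decode} and the law of large numbers, it tends in probability to $\E[d(Y_p,g(V,Y))]\le D$. Hence
\begin{equation}\label{eq:excess}
\E[(\Delta_n-D)^+]\to0.
\end{equation}

\emph{Leakage}: As $C$ is independent of the source,
\begin{align}
I(S^n;W,Z^n|C)={}&nI(S;Z)+H(W|Z^n,C)\nonumber\\
&-H(W|S^n,Z^n,C).\label{eq:split}
\end{align}
By Lemma~\ref{lem:race}(ii) with $B=Z$, the eavesdropper could recover $U^n$ if she were told $h_0(U^n)$. Fano's inequality gives $H(U^n|h_0(U^n),Z^n,C)=o(n)$, and so
\begin{align}
H(W|Z^n,C)&\le H(U^n|Z^n,C)+H(h_2(V^n))\nonumber\\
&\le n(r_0+r_2)+o(n).\label{eq:upper}
\end{align}
For the other entropy, put $G=(Y,S,Z)$. Then
\begin{align}
H(W|S^n,Z^n,C)&\ge H(W|G^n,C)\nonumber\\
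&\ge I(X^n;W|G^n,C)\nonumber\\
&\overset{(a)}=I(X^n;W,C|G^n)\nonumber\\
&\overset{(b)}\ge I(X^n;V^n|G^n)-H(V^n|W,C,G^n)\nonumber\\
&\overset{(c)}=nI(X;V|Y,S,Z)-o(n).\label{eq:lower}
\end{align}
Here $(a)$ holds because $C$ is independent of $(X^n,G^n)$, and $(b)$ comes from expanding $I(X^n;V^n,W,C|G^n)$ in two ways. Step $(c)$ uses the exact i.i.d.\ law for the first term, and Fano's inequality with \eqref{eq:decode} for the second. Substituting \eqref{eq:upper} and \eqref{eq:lower} in \eqref{eq:split} and comparing with \eqref{eq:form2}, we obtain
\begin{equation}\label{eq:leak}
\tfrac1nI(S^n;W,Z^n|C)\le\Lambda+2\epsilon+o(1).
\end{equation}

\emph{Fixing the code}: Each value $c$ of $C$ defines a deterministic code. Let $\ell(c)$ be its leakage rate and $e(c)$ its value of $\E[(\Delta_n-D)^+]$. By \eqref{eq:L}, \eqref{eq:excess} and \eqref{eq:leak}, for all large $n$,
\[
\E\Big[\ell(C)+\frac{L+3\epsilon}{\epsilon}\,e(C)\Big]\le L+3\epsilon.
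\]
Choose $c$ for which the bracket is at most $L+3\epsilon$. Both of its terms are nonnegative, so $\ell(c)\le L+\delta$ and $e(c)\le\epsilon$. This code satisfies \eqref{eq:defR}--\eqref{eq:defL}, which completes the proof of achievability.

\emph{Alphabet sizes}: It remains to show that \eqref{eq:card} does not shrink $\mathcal R_{in}$. Consider a nonempty bounded set of nonnegative vectors defined by $m$ linear equations. An affine function attains its minimum there at a vertex, and a vertex has at most $m$ nonzero entries.

Freeze $P_{X|V}$ and $g$, and vary $P_{U,V}$ subject to preserving $P_X$. This condition also forces the total mass to be one. The rate $I(X;V|Y)$, the distortion and $I(V;S,Z|Y)$ are then affine in $P_V$. The remaining part $I(U;Y)-I(U;Z)$ of \eqref{eq:form1} is determined by $P_{U,X}$, and is affine in $P_U$ when $P_{V|U}$ is fixed.

First fix $P_{V|U}$ and minimize $\Lambda$ over $P_U$, preserving $P_X$, the rate and the distortion. These are $|\mathcal X|+2$ equations, which gives the bound on $|\mathcal U|$. Then minimize $\Lambda$ over $P_{U,V}$, preserving the new $P_{U,X}$, the rate and the distortion. These are $|\mathcal U||\mathcal X|+2$ equations, which gives the bound on $|\mathcal V|$. The resulting triple is admissible, has the original rate and distortion, and has no larger $\Lambda$.\hfill$\blacksquare$

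\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}
Consider a code satisfying \eqref{eq:defR}--\eqref{eq:defL}. As in \cite{KC16}, put
\[
U_i=(W,Z^{i-1},Y_{i+1}^n),\qquad V_i=(W,Z^{i-1},Y^{n\setminus i}).
\]
Let $Q$ be uniform on $[1:n]$ and independent of the source. Set $U=(Q,U_Q)$ and $V=(Q,V_Q)$, and let $(X,Y_p,S,Y,Z)$ be the source letters at time $Q$.

Each $V_i$ is a function of $X_i$ and of source letters at other times, so $V-X-(Y_p,S,Y,Z)$. Also, $U$ is a function of $V$. The pair $(V,Y)$ determines $(Q,W,Y^n)$, and hence determines $\hat Y_{p,Q}$; call this function $g$. Thus $(U,V,g)$ is admissible and has distortion at most $D+\delta$.

For $F=X$ and for $F=S$, memorylessness gives
\begin{align}
&I(W;F^n,Z^n|Y^n)\nonumber\\
&\quad=\sum_{i=1}^nI(W,F^{i-1},Z^{i-1},Y^{n\setminus i};F_i,Z_i|Y_i)\nonumber\\
&\quad\ge nI(V;F,Z|Y).\label{eq:single}
\end{align}
The left side is at most $\log|\mathcal W|$, so the choice $F=X$ yields $R+\delta\ge I(X;V|Y)$.

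Next, $(Y_i,Z_i)$ is independent of $(Z^{i-1},Y_{i+1}^n)$, so
\begin{align*}
&I(W;Z^{i-1},Y_i^n)-I(W;Z^i,Y_{i+1}^n)\\
&\qquad=I(U_i;Y_i)-I(U_i;Z_i).
\end{align*}
The left side telescopes when summed over $i$. This is the well-known telescoping form of Csisz\'ar's sum identity \cite{K11}, and it gives
\begin{equation}\label{eq:tele}
I(W;Y^n)-I(W;Z^n)=n[I(U;Y)-I(U;Z)].
\end{equation}

Finally, expanding $I(W;S^n,Y^n,Z^n)$ in two ways gives
\begin{align*}
I(S^n;W|Z^n)={}&I(W;S^n,Z^n|Y^n)+I(W;Y^n)\\
&-I(W;Z^n)-I(W;Y^n|S^n,Z^n).
\end{align*}
The last mutual information is at most $nI(X;Y|S,Z)$, since $W$ is a function of $X^n$. Add $nI(S;Z)$ to both sides and apply \eqref{eq:single} with $F=S$, then \eqref{eq:tele} and \eqref{eq:form1}. The result is
\[
L+\delta\ge\Lambda-I(X;Y|S,Z).
\]
So $(R+\delta,D+\delta,L+\delta)\in\mathcal R_{out}$, with $T=X$. Letting $\delta\to0$ proves $\mathcal R\subseteq\overline{\mathcal R_{out}}$.

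By Remark~\ref{rem:T} and the last step of Appendix~\ref{app:inner}, imposing $T=X$ and \eqref{eq:card} does not change $\mathcal R_{out}$. If $\hat{\mathcal Y}_p$ is compact and $d$ is continuous, then $(P_{V|X},P_{U|V},g)$ ranges over a compact set, on which the right sides of \eqref{eq:R}, \eqref{eq:D} and \eqref{eq:Lout} are continuous. In that case $\mathcal R_{out}$ is closed.\hfill$\blacksquare$

\end{document}
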